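# A short convergence proof for nonmonotone line searches in multiobjective optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Mita, Fukuda and Yamashita stated that every accumulation point generated by their max-type and average-type nonmonotone line searches is Pareto critical, provided that the search directions satisfy a sufficient descent assumption and the averaging parameter is less than one. We give a short, self-contained proof of this theorem that treats both line searches together and requires only continuously differentiable objectives. The idea is to pass to the limit along a finite window of consecutive iterates, which reduces the difficult step to choosing the first index at which a finite maximum is attained. The proof covers the steepest descent method, the Newton method for twice continuously differentiable objectives with positive definite Hessians, and the hybrid-type line search. We also show by an example that a lemma in the original proof fails under its stated hypotheses.

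**Keywords:** multiobjective optimization, nonmonotone line search, global convergence, steepest descent method, Newton method, Pareto criticality.

## 1 Introduction

In *multiobjective optimization*, one looks for points at which no objective can be improved without worsening another. The steepest descent method of Fliege and Svaiter [5] and the Newton method of Fliege, Graña Drummond and Svaiter [4] search for such points with Armijo steps that decrease every objective. A *nonmonotone line search* accepts more steps, because it compares the new function value with a reference value built from earlier iterations. The standard reference values are the maximum of recent values, due to Grippo, Lampariello and Lucidi [6], and a weighted average, due to Zhang and Hager [13].

Mita, Fukuda and Yamashita [11] studied both rules in the multiobjective setting. Their main result [11, Theorem 4.1] concerns continuously differentiable objectives that are bounded below, directions satisfying Assumption 3.1 below, and an averaging parameter $\eta<1$. It states that every accumulation point of the iterates is Pareto critical.

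The difficulty lies in the max-type rule, whose reference value need not decrease at each step. The usual argument, which comes from [6], tracks the indices that attain the maximum. It shifts them backwards, proves two families of limits by a simultaneous induction, and then adds up the intermediate steps. Versions of it appear in [11, Lemma 4.2], in [8] under uniform continuity on a level set, and in [10, Lemma 3.7] under boundedness of a level set. Other arguments use maxima over blocks of iterations, together with a Lipschitz gradient [3] or a bounded level set [2]. For the multiobjective average-type rule, complexity bounds under Hölder continuous gradients are given in [12].

In this work, we take the limit first. A convergent subsequence and a fixed number of its successors yield finitely many limit points, and these satisfy the sufficient decrease inequality with a *constant* reference value. The first successor limit that attains this value must coincide with its predecessor, and the theorem follows quickly. There are no maximizing indices to track, and the average-type rule is the case of a single successor. We need no Lipschitz condition, uniform continuity, bounded level set or lower bound on the objectives. The argument also supplies a missing step: the proof in [11] uses uniform continuity, which is not among its hypotheses.

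The closest earlier work is that of Jia and Wang [7, Proposition 4.1(c)], on single-objective proximal gradient methods with a locally Lipschitz gradient. They use the boundedness of finitely many successors to localize the induction of [6] to bounded sets. We use the same boundedness observation, but dispense with that induction and with the Lipschitz condition. Our first-index step is the reasoning that Liu, Mordukhovich and Shen [10, Lemma 3.8] use in the special case where the reference value reaches its limit in finitely many iterations; here it is applied to limit points. Passing to limit points in this way is in the spirit of LaSalle's invariance principle [9]. The concluding mean value argument is the classical one for Armijo backtracking [1, Section 1.2].

The paper is organized as follows. Sections 2 and 3 describe the problem and the algorithm, and Section 4 proves the main theorem. Section 5 treats the steepest descent and Newton methods, and Section 6 the hybrid-type line search. Section 7 contains the example, and Section 8 concludes.

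## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $JF$ for the Jacobian of $F$. Inequalities between vectors are componentwise. For an infinite index set $K$, the notation $x^k\to_K x$ means convergence as $k\to\infty$ with $k\in K$.

### 2.1 The multiobjective optimization problem

Throughout, $F=(F_1,\dots,F_m)^\top\colon\mathbb R^n\to\mathbb R^m$ is continuously differentiable, and the problem is

$$\min\ F(x)\quad\text{s.t.}\quad x\in\mathbb R^n. \tag{1}$$

**Definition 2.1.** A point $x$ is *Pareto critical* for (1) if no $v\in\mathbb R^n$ satisfies $JF(x)v<0$.

### 2.2 Multiobjective descent directions

Let $H_1,\dots,H_m$ be continuous maps from $\mathbb R^n$ to the symmetric positive definite $n\times n$ matrices, and define

$$\varphi(x,v):=\max_{i=1,\dots,m}\Big\{\nabla F_i(x)^\top v+\tfrac12 v^\top H_i(x)v\Big\}. \tag{2}$$

The function $\varphi$ is continuous, and it is strongly convex in $v$. For $H_i=I$, the minimizer of $\varphi(x,\cdot)$ is the *steepest descent direction* $d_{\rm sd}(x)$, and the minimum value is denoted by $\theta_{\rm sd}(x)$. For $H_i=\nabla^2F_i$, when these Hessians are continuous and positive definite, the minimizer is the *Newton direction* $d_{\rm N}(x)$.

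**Lemma 2.1.** *If $\varphi(x,v)\ge0$ for all $v$, then $x$ is Pareto critical.*

*Proof.* If $JF(x)v<0$, then $\varphi(x,tv)<0$ for all small $t>0$. □

## 3 Nonmonotone line search for multiobjective optimization

The following condition on the iterates $x^k$ and the directions $d^k$ is [11, Assumption 3.1].

**Assumption 3.1.** There are $\Gamma_1,\Gamma_2>0$ such that, for all $k$,

$$\max_{i}\nabla F_i(x^k)^\top d^k\le-\Gamma_1|\theta_{\rm sd}(x^k)|,\qquad \|d^k\|^2\le\Gamma_2|\theta_{\rm sd}(x^k)|. \tag{3}$$

We use only two of its consequences.

**Assumption 3.2.**

(a) For every bounded set $B\subset\mathbb R^n$ there is $\gamma>0$ such that

$$\nabla F_i(x^k)^\top d^k\le-\gamma\|d^k\|^2\quad\text{for all } i,\text{ whenever } x^k\in B. \tag{4}$$

(b) If $x^k\to_K\bar x$ and $d^k\to_K0$, then $\bar x$ is Pareto critical.

**Proposition 3.1.** *Assumption 3.1 implies Assumption 3.2.*

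*Proof.* Part (a) holds with $\gamma=\Gamma_1/\Gamma_2$. In the situation of (b), we have $\Gamma_1|\theta_{\rm sd}(x^k)|\le-\nabla F_1(x^k)^\top d^k\to_K0$. Take $H_i=I$ in (2). The limit of $\theta_{\rm sd}(x^k)\le\varphi(x^k,v)$ gives $0\le\varphi(\bar x,v)$ for every $v$, so Lemma 2.1 applies. □

The reference vectors start from $C^0=F(x^0)$ and follow one of two rules. The *max-type* rule, with an integer $M\ge0$, is

$$C_i^k=\max_{0\le j\le\min(k,M)}F_i(x^{k-j}),\qquad i=1,\dots,m. \tag{5}$$

The *average-type* rule, with $\eta\in[0,1)$ and $q_0=1$, is

$$q_{k+1}=\eta q_k+1,\qquad C^{k+1}=\frac{\eta q_kC^k+F(x^{k+1})}{q_{k+1}}. \tag{6}$$

For the average-type rule, we set $M:=0$. The algorithm below is [11, Algorithm 3] with rule (5), and [11, Algorithm 4] for $\eta<1$ with rule (6).

**Algorithm 1: Nonmonotone line search for multiobjective optimization**

1. Choose $x^0\in\mathbb R^n$, $\delta,\rho\in(0,1)$, $\mu>0$, and rule (5) or (6). Set $k=0$.
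2. Stop if $x^k$ is Pareto critical. Otherwise, compute a direction $d^k$.
3. Let $\alpha_k$ be the first number $\alpha$ in the list $\mu,\mu\rho,\mu\rho^2,\dots$ such that
$$F(x^k+\alpha d^k)\le C^k+\delta\alpha JF(x^k)d^k. \tag{7}$$
4. Set $x^{k+1}=x^k+\alpha_kd^k$, compute $C^{k+1}$, increase $k$ by one, and go to Step 2.

We will compare (7) with the monotone Armijo conditions

$$F_i(x^k+\alpha d^k)\le F_i(x^k)+\delta\alpha\nabla F_i(x^k)^\top d^k,\qquad i=1,\dots,m. \tag{8}$$

**Lemma 3.1.** *Under Assumption 3.2(a), Step 3 always terminates, and $F(x^k)\le C^k$ and $C^{k+1}\le C^k$ for all $k$. In particular, (8) implies (7).*

*Proof.* Suppose that $F(x^k)\le C^k$, as is true for $k=0$. By (4), either $d^k=0$ or $JF(x^k)d^k<0$. In both cases (8), and hence (7), holds for all small $\alpha>0$. Thus $\alpha_k$ exists, and $F(x^{k+1})\le C^k$.

Under (5), $C_i^{k+1}$ is the maximum of $F_i(x^{k+1})$ and some values not exceeding $C_i^k$. Under (6), it is a convex combination of $F_i(x^{k+1})$ and $C_i^k$. Either way, $F(x^{k+1})\le C^{k+1}\le C^k$. □

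## 4 Global convergence

If Algorithm 1 stops, it does so at a Pareto critical point, so we consider only infinite sequences. In the two lemmas below, Assumption 3.2(a) holds and $\bar x$ is an accumulation point of $\{x^k\}$. They involve only one objective, and we write $f:=F_1$ and $c_k:=C_1^k$.

**Lemma 4.1.** *The sequence $\{c_k\}$ has a finite limit $c$, and*

$$\lim_{k\to\infty}\ \max_{1\le j\le M+1}f(x^{k+j})=c. \tag{9}$$

*Proof.* By Lemma 3.1, $\{c_k\}$ is nonincreasing and $c_k\ge f(x^k)$. It is therefore bounded below by $f(\bar x)$, and so it converges. Under (5), the maximum in (9) equals $c_{k+M+1}$. Under (6), it equals $f(x^{k+1})=c_k+q_{k+1}(c_{k+1}-c_k)$, which tends to $c$ because $1\le q_{k+1}\le1/(1-\eta)$. □

The next lemma is the key step.

**Lemma 4.2.** *There is an infinite set $K$ such that $x^k\to_K\bar x$ and $x^{k+1}\to_K\bar x$.*

*Proof.* For $x^k$ in a bounded set, (4) and the Cauchy–Schwarz inequality give $\|x^{k+1}-x^k\|\le\mu\|d^k\|\le(\mu/\gamma)\|\nabla f(x^k)\|$. Hence the successors of a bounded subsequence form a bounded subsequence. Starting from a subsequence converging to $\bar x$, we apply this $M+1$ times and then use the Bolzano–Weierstrass theorem. This gives an infinite set $K$ with

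$$x^{k+j}\to_K z^j\quad(j=0,\dots,M+1),\qquad z^0=\bar x.$$

Take $\gamma$ for the bounded set of all these iterates. At each of them, (4), (7) and $\alpha_\ell\le\mu$ give $f(x^{\ell+1})+(\delta\gamma/\mu)\|x^{\ell+1}-x^\ell\|^2\le c_\ell$. In the limit,

$$f(z^j)+\frac{\delta\gamma}{\mu}\|z^j-z^{j-1}\|^2\le c,\qquad j=1,\dots,M+1. \tag{10}$$

By (9), some $j\in\{1,\dots,M+1\}$ satisfies $f(z^j)=c$. Take the smallest such $j$. Then (10) forces $z^{j-1}=z^j$, so $f(z^{j-1})=c$ as well. By minimality $j=1$, and thus $z^1=z^0=\bar x$. □

**Theorem 4.1.** *Let $F$ be continuously differentiable, and suppose that Assumption 3.1 holds, or more generally Assumption 3.2. Then all accumulation points of a sequence generated by Algorithm 1, with the max-type rule or with the average-type rule and $\eta<1$, are Pareto critical.*

*Proof.* Let $\bar x$ be an accumulation point. Take $K$ from Lemma 4.2, and take $\gamma$ for the set $\{x^k\mid k\in K\}$. By Assumption 3.2(b), it suffices to show that $d^k\to_K0$. Let $k\in K$.

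If $\alpha_k=\mu$, then $\|d^k\|=\|x^{k+1}-x^k\|/\mu$.

If $\alpha_k<\mu$, then the stepsize $\alpha_k/\rho$ was rejected, so by Lemma 3.1 it violates (8) for some $i$. The mean value theorem gives a point $u^k$ with $\|u^k-x^k\|\le\|x^{k+1}-x^k\|/\rho$ and $\nabla F_i(u^k)^\top d^k>\delta\nabla F_i(x^k)^\top d^k$. By (4),

$$\big(\nabla F_i(u^k)-\nabla F_i(x^k)\big)^\top d^k>-(1-\delta)\nabla F_i(x^k)^\top d^k\ge(1-\delta)\gamma\|d^k\|^2.$$

Setting $u^k:=x^k$ in the first case, we obtain in both cases

$$\|d^k\|\le\frac{\|x^{k+1}-x^k\|}{\mu}+\frac{\max_i\|\nabla F_i(u^k)-\nabla F_i(x^k)\|}{(1-\delta)\gamma}.$$

Along $K$, the points $x^k$, $x^{k+1}$ and $u^k$ all tend to $\bar x$. Since the gradients are continuous, $d^k\to_K0$. □

## 5 Nonmonotone steepest descent and Newton methods

Assumption 3.2 can be checked for both methods at once, without optimality conditions for the subproblems.

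**Proposition 5.1.** *If $d^k$ minimizes $\varphi(x^k,\cdot)$ for all $k$, with $\varphi$ as in (2), then Assumption 3.2 holds.*

*Proof.* On the closure of a bounded set $B$, the eigenvalues of all the $H_i$ are at least some $\lambda>0$, by continuity and compactness. Since $\varphi(x^k,d^k)\le\varphi(x^k,0)=0$, inequality (4) holds with $\gamma=\lambda/2$. In the situation of (b), the limit of $\varphi(x^k,d^k)\le\varphi(x^k,v)$ gives $0\le\varphi(\bar x,v)$ for every $v$, so Lemma 2.1 applies. □

Together with Theorem 4.1, this proves [11, Theorem 5.1].

**Theorem 5.1.** *Consider Algorithm 1 with rule (5), or with rule (6) and $\eta<1$. All accumulation points of $\{x^k\}$ are Pareto critical in each of the following cases:*

*(a) $F$ is continuously differentiable, and $d^k=d_{\rm sd}(x^k)$ for all $k$;*

*(b) $F$ is twice continuously differentiable, each $\nabla^2F_i(x)$ is positive definite for every $x$, and $d^k=d_{\rm N}(x^k)$ for all $k$.*

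Part (b) shows why we let $\gamma$ depend on $B$. The constants in [11, Proposition 5.2] depend on the Hessian eigenvalues at the current point, whereas Assumption 3.1 needs constants that are valid along the whole sequence. Assumption 3.2 requires no such uniformity.

## 6 The hybrid-type line search

The hybrid-type method [11, Algorithm 6] chooses an integer $m_k\in\{1,\dots,m\}$ at each iteration. It accepts the first stepsize in the list $\mu,\mu\rho,\dots$ that satisfies (7) and at least $m_k$ of the inequalities (8). (The backtracking exponent is printed there as the "largest integer" with this property. We read it as the smallest nonnegative one, since all sufficiently large exponents qualify.)

**Theorem 6.1.** *Under the hypotheses of Theorem 4.1, all accumulation points of a sequence generated by the hybrid-type method, with rule (5) or with rule (6) and $\eta<1$, are Pareto critical.*

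*Proof.* The proofs in Sections 3 and 4 use only two properties of the backtracking test: an accepted stepsize satisfies (7), and a trial stepsize satisfying all of (8) is accepted whenever $F(x^k)\le C^k$. The hybrid-type test has both. □

## 7 An example

For the max-type rule, [11, Lemma 4.2] asserts that $\alpha_k|\theta_{\rm sd}(x^k)|\to0$ along the whole sequence. Its proof infers that function values at two sequences of points become close when the points do, which requires uniform continuity. The following example, which is not needed for the results above, shows that the lemma can fail for a continuously differentiable function that is bounded below.

**Example 7.1.** Let $n=m=M=\mu=1$, and let $\delta,\rho\in(0,1)$ be arbitrary. Put $p_0=0$ and, for $\ell\ge0$, prescribe

$$\begin{aligned}
p_{2\ell+1}&=p_{2\ell}+1, & f(p_{2\ell})&=2^{-\ell}, & f'(p_{2\ell})&=-1,\\
p_{2\ell+2}&=p_{2\ell+1}+2^{-\ell-1},\quad & f(p_{2\ell+1})&=-1,\quad & f'(p_{2\ell+1})&=-2^{-\ell-1}.
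\end{aligned}$$

Define $f$ by cubic Hermite interpolation on each interval $[p_k,p_{k+1}]$, and by $f(x)=1-x$ for $x\le0$. Since $p_k\to\infty$, the function $f$ is continuously differentiable on $\mathbb R$. It is bounded below because the interval lengths, the prescribed values and the prescribed slopes are all at most $1$ in absolute value.

Run Algorithm 1 with $F=f$, rule (5), $x^0=0$ and $d^k=-f'(x^k)$. Here $|\theta_{\rm sd}|=(f')^2/2$, so Assumption 3.1 holds with $\Gamma_1=\Gamma_2=2$. By induction, $x^k=p_k$, $\alpha_k=1$ and $C^{2\ell}=C^{2\ell+1}=2^{-\ell}$. Indeed, for the unit step at iterations $2\ell$ and $2\ell+1$, condition (7) reads

$$-1\le2^{-\ell}-\delta\qquad\text{and}\qquad 2^{-\ell-1}\le2^{-\ell}-\delta\,4^{-\ell-1},$$

and both inequalities hold. Hence $\alpha_{2\ell}|\theta_{\rm sd}(x^{2\ell})|=1/2$ for every $\ell$.

This sequence has no accumulation point, so it is consistent with Theorem 4.1. It shows that, under the hypotheses of that theorem, one cannot prove that the steps vanish along the whole sequence.

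## 8 Conclusion

We proved the convergence theorem of Mita, Fukuda and Yamashita under its original hypotheses, and found that the lower bound on the objectives is unnecessary. Taking limits along a finite window handles the max-type rule and the average-type rule with $\eta<1$ in one argument. Because this argument is local, it also covers the Newton method when the Hessians are continuous and positive definite but have no uniform eigenvalue bounds.
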